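# Limits of Boosted Instrumental Variable Regression: What a Moment Condition Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boostIV algorithm of Bakhitov and Singh (2021) uses the outcomes only through sample moments, and it learns the instruments as it runs. We bound the accuracy of all procedures of this kind. Let $k$ be the number of moments, and let $B$ be the information, in nats, that the learnt instruments carry about the regressors of the fold on which they are used. We fix the law of the regressors, instruments and errors. We assume that the error has an independent Gaussian component, that the first stage satisfies a bounded-density condition, and that the structural function ranges over a Sobolev-type ellipsoid of smoothness $s\ge1$. The worst-case squared error is then at least of order
$$k^{-2s}+\min\{\text{classical ill-posed rate},\ \nu^{-2s/(2s+1)}\},\qquad \nu=\min\Big\{n,\ k+\frac{(2s+1)B}{\log(1+k+B)}\Big\}.$$
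In a circular design with a known first stage and one unknown confounding parameter, this is the minimax rate for all $n,k,B$. Where the last term alone sets the rate, the minimax risk in that design is asymptotically that of $\nu$ unconfounded observations, including Pinsker's constant. The proof rests on a sharp inequality for data-dependent projections. We deduce lower bounds for boostIV that allow oracle stopping and apply to its original univariate Monte Carlo design.

## 1 Introduction

Gradient boosting fits a regression function by adding up weak learners. With endogenous regressors, this is not the function of interest. Bakhitov and Singh (2021), hereafter BS, therefore project each weak learner on instrumental variables (IVs) before fitting it. Their algorithm, boostIV, learns new instruments in every round and uses cross-fitting to limit the double use of data. Their theory concerns consistency for a GMM criterion with a fixed number of moments. It leaves open how accurate the method can become with more moments, more rounds or a better first stage.

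The usual lower bounds for nonparametric IV (NPIV) regression do not settle this question. They are worst cases over models in which the confounding may change with the structural function. In a Monte Carlo experiment the confounding is fixed, and much faster rates can be possible, for example through control functions (Newey, Powell and Vella, 1999).

In this paper we prove lower bounds that hold for a fixed law of the errors, provided it has an independent Gaussian component. They apply to any algorithm that reads the outcomes through $k$ moments. Once the information in the population first stage is used up, a moment is worth at most one observation. Letting the instruments adapt to the estimation sample buys at most one further observation per $\log N$ nats, where $N$ is the number of coefficients being estimated. In a circular design both exchange rates are attained, and the two contributions add up exactly.

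We draw two consequences for boostIV in the univariate design of BS, with structural functions in a ball of bounded variation.

- Suppose each round uses boundedly many instruments and passes $O(\log n)$ bits to the next first stage. For $n^{a}\le M\le n$ with $a>0$, the best of $M$ cross-fitted iterates has worst-case squared error at least of order $M^{-2/3}$.
- Suppose boosting descends a fixed 2SLS criterion with $k$ instruments, using stumps on a grid whose cells have probability at least of order $1/k$. The best of polynomially many iterates has worst-case squared error at least of order $n^{-1/2}$, whatever the instruments and their number.

This paper draws on two strands of literature. The first is minimax theory for NPIV. Lower bounds are due to Hall and Horowitz (2005), Chen and Reiss (2011) and Chen and Christensen (2018). Recent versions cover kernel methods (Meunier et al., 2024), learnt features (Kim et al., 2025) and weak identification (Han, Lane and Sokullu, 2026). These bounds place no budget on the moments or on the double use of data. Our second consequence also uses the many-instrument bias of 2SLS (Nagar, 1959; Bekker, 1994). See van der Laan, Kallus and Bibaut (2025) for many instruments in NPIV.

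The second strand studies compressed and reused data. The closest result is that of Pilanci and Wainwright (2016). They show that a least squares problem compressed by an oblivious random sketch with $k$ rows is, up to constants, no easier than one with $k$ observations. Our instruments are correlated with the regressors and may adapt to them, and we determine the exact value of that adaptation. Arias-Castro, Candès and Davenport (2013) give lower bounds for adaptive linear measurements. Measuring data reuse by description length or mutual information is due to Dwork et al. (2015) and Russo and Zou (2016). The idea that limited side information acts like fixing a few coordinates appears in cryptography (Unruh, 2007). Our exact constant uses the prior and weights of Pinsker (1980).

Section 2 gives the model, and Section 3 defines the class of procedures. Section 4 states the results, and Section 5 applies them to the design of BS. Section 6 concludes. All proofs are in the Appendix.

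## 2 Set-up

We observe $n$ independent copies of $(y,x,z)$, where
$$y=g(x)+\varepsilon,\qquad \mathbb E[\varepsilon\mid z]=0 .$$
Write $\|\cdot\|$ for the norm of $L^2(x)$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Let $Tf=\mathbb E[f(x)\mid z]$. Logarithms are natural, and $\mathrm I$ denotes mutual information.

**Assumption 1 (Errors).** $\varepsilon=u+\sigma\eta$, where $\sigma>0$ and $\eta\sim\mathcal N(0,1)$ is independent of $(x,z,u)$. The law of $(x,z,u)$ does not depend on $g$.

**Assumption 2 (Basis).** The functions $\psi_1,\psi_2,\dots$ are orthonormal in $L^2(x)$. For some $\kappa\ge1$ we have $\psi_j^2\le\kappa$ for all $j$, and $\mathbb E[f(x)^2\mid z]\le\kappa\|f\|^2$ for all $f$ in their span.

The last condition holds if the density ratio $p(x\mid z)/p(x)$ is bounded on the support of the $\psi_j$. Fix $s\ge1$ and let
$$\mathcal G_s=\Big\{\sum_j\theta_j\psi_j:\ \sum_j j^{2s}\theta_j^2\le1\Big\}.$$
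Let $\tau_j$ be the $j$th singular value of $T$ on the closed span of the $\psi_j$. That is, $\tau_j$ is the infimum of the norm of $T$ over subspaces of codimension less than $j$. Put
$$J_n=\max\big(\{1\}\cup\{j:\ j^{2s+1}\le n\tau_j^2\}\big).$$
Then $J_n^{-2s}$ is the classical NPIV rate. It is of order $n^{-2s/(2s+2a+1)}$ if $\tau_j\asymp j^{-a}$, and logarithmic if $\tau_j$ decays exponentially. Constants $c,C>0$ may depend on the model and on other quantities declared fixed, but not on $n$, $k$ or $B$.

We prove sharpness in the following model.

**Example 1 (Circular design).** Let $z$ be uniform on $[0,1)$ and $x=z+V \bmod 1$. Here $V$ is independent of $z$ and has a known, bounded, symmetric density, with $\mathbb E\cos(2\pi lV)$ positive and nonincreasing in $l$. Wrapped Laplace and wrapped normal laws qualify. Take the trigonometric basis
$$\psi_1=1,\qquad\psi_{2l}(x)=\sqrt2\cos2\pi lx,\qquad\psi_{2l+1}(x)=\sqrt2\sin2\pi lx,$$
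so that $T\psi_j=\tau_j\psi_j$. The error is
$$\varepsilon=\gamma v+\sigma\eta,\qquad v=\psi_2(x)-\tau_2\psi_2(z),$$
with $\gamma\in[-1,1]$ unknown. Thus the confounder is a first-stage residual, and $\mathbb E[v\mid x]=(1-\tau_2^2)\psi_2(x)\neq0$.

## 3 Revisiting boostIV

Partition the sample into fixed folds $\mathcal D_1,\dots,\mathcal D_L$, where $L=1$ is allowed. Let $\mathbf y$ be the vector of outcomes.

**Definition.** A *moment procedure* sees all the $(x_i,z_i)$ and an independent random seed. For $t=1,\dots,k$, it chooses an instrument vector $h_t\in\mathbb R^n$, supported on a fold specified in advance, and receives $h_t'\mathbf y$. Its choices and outputs are measurable functions of what it has seen.

Let $P_\ell$ be the projection on the span of the instruments used on fold $\ell$. The procedure has *budget* $(k,B)$ if, for every $g\in L^2(x)$,
$$\sum_{\ell=1}^L\mathrm I\Big(P_\ell\,;\,(x_i)_{i\in\mathcal D_\ell}\ \Big|\ z_1,\dots,z_n,\ (x_i)_{i\notin\mathcal D_\ell},\ \text{seed}\Big)\le B. \tag{1}$$

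We call $B$ the *leakage*. It vanishes for prespecified instruments and for instruments trained only on the regressors and instruments of other folds. If $P_\ell$ takes at most $e^{B_\ell}$ values given the conditioning variables, then (1) holds with $B=\sum_\ell B_\ell$.

A round of boostIV minimizes $|r-\alpha P_H\varphi|^2$ over a step size $\alpha$ and a weak learner $\varphi$. Here $r$ is the current residual and $P_H$ projects on the current instruments $H$. The minimizer depends on $\mathbf y$ only through $H'\mathbf y$ and the earlier fit. This gives the following budgets.

1. **Fixed GMM criterion** (BS, Section 6). With $k$ instruments the budget is $(k,0)$, for any number of rounds.
2. **Cross-fitted boostIV** (BS, Algorithm 2). The first stage is trained on other folds. However, its target is the previous weak learner, which was fitted on the estimation fold, so some information leaks. Suppose there are $q$ instruments per round, and what each first stage is told about the current fit takes at most $n^A$ values. Then $M$ rounds have budget $(L(qM+1),\,LAM\log n)$, counting the initial mean. The first-stage learner can be any algorithm trained on the other folds' $(x_i,z_i)$.
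3. **Naive boostIV** (BS, Algorithm 1). Suppose each first stage is a tree with $q$ leaves and axis-parallel splits in $d_z$ variables. Taking the leaf indicators as instruments gives the budget $(qM+1,\,qM\log(qnd_z))$.

## 4 Theoretical properties

### 4.1 Data-dependent projections

The key step is to bound how much of the first-stage noise a learnt instrument space can capture.

**Lemma 1.** For every $\alpha>0$ there is $p_0(\alpha)\in(0,1)$ with the following property. Let $U$ be a matrix with independent centered rows $\xi_1,\dots,\xi_n$ such that $|\xi_i|\le1$ and $\mathbb E\xi_i\xi_i'\preceq p\,\mathrm{Id}$, where $0<p\le p_0(\alpha)$. Let $P$ be a random orthogonal projection in $\mathbb R^n$ of rank at most $k$, with any dependence on $U$. Then
$$\mathbb E\|PU\|_F^2\le(1+\alpha)\Big(k+\frac{\mathrm I(P;U)}{\log(1/p)}\Big).$$

Neither dimension of $U$ enters the bound. Boundedness of the rows alone could give no better than order $k+\mathrm I(P;U)$. The logarithm is needed for the right rate in Theorem 1, and the factor $1+\alpha$ for the right constant in Theorem 3.

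### 4.2 Rate of convergence

Define the effective sample size and the effective dimension by
$$\nu=\min\Big\{n,\ k+\frac{(2s+1)B}{\log(1+k+B)}\Big\},\qquad N_*=\min\big\{k,\ \max\{J_n,\ \nu^{1/(2s+1)}\}\big\}.$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and fix $A>0$. Suppose a procedure with budget $(k,B)$ outputs at most $e^{AN_*}$ candidates $\hat g_m$. Then
$$\sup_{g\in\mathcal G_s}\mathbb P_g\Big(\min_m\|\hat g_m-g\|^2\ge cN_*^{-2s}\Big)\ge\frac12 .$$

The minimum over candidates covers every rule for choosing among them, including validation on fresh data.

Let $\mathcal R(n,k,B)$ be the infimum of $\sup_{g\in\mathcal G_s}\mathbb E_g\|\hat g-g\|^2$ over procedures with budget $(k,B)$. In Example 1 the supremum is also over $\gamma$.

**Theorem 2.** In Example 1, for all $n,k\ge1$ and $B\ge0$,
$$\mathcal R(n,k,B)\asymp N_*^{-2s}\asymp k^{-2s}+\min\{J_n^{-2s},\ \nu^{-2s/(2s+1)}\}.$$

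Without leakage, the risk passes through three phases as moments are added.

| Number of moments | Order of $\mathcal R(n,k,0)$ |
|---|---|
| $k\le J_n$ | $k^{-2s}$ |
| $J_n\le k\le J_n^{2s+1}$ | $J_n^{-2s}$ |
| $J_n^{2s+1}\le k\le n$ | $k^{-2s/(2s+1)}$ |

This gives the price of avoiding the double use of data. For $J_n\ll N\le n^{1/(2s+1)}$, accuracy $N^{-2s}$ takes order $N^{2s+1}$ moments when $B=0$. It takes only order $N$ moments when leakage is unrestricted.

**Corollary 1.** Let Assumptions 1 and 2 hold. Consider boostIV in case 2 or 3 of Section 3, with $L,q,A,d_z$ fixed. Fix $a>0$ and let $n^a\le M\le n$. Its iterates satisfy
$$\sup_{g\in\mathcal G_s}\mathbb P_g\Big(\min_{m\le M}\|\hat g_m-g\|^2\ge c\min\{J_n^{-2s},\ M^{-2s/(2s+1)}\}\Big)\ge\frac12 .$$

### 4.3 The exact constant

Let $\Gamma_s=(2s+1)^{1/(2s+1)}\{s/(s+1)\}^{2s/(2s+1)}$ be Pinsker's constant.

**Theorem 3.** Let $n\to\infty$, with $k$ and $B$ such that $\nu^{1/(2s+1)}/J_n\to\infty$.

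(a) Suppose $x$ is uniform on $[0,1]$, the basis is trigonometric, and Assumptions 1 and 2 hold. Then
$$\mathcal R(n,k,B)\ge(1+o(1))\,\Gamma_s\,(\sigma^2/\nu)^{2s/(2s+1)} .$$

(b) In Example 1, if also $k/\nu^{1/(2s+1)}\to\infty$, then
$$\mathcal R(n,k,B)=(1+o(1))\,\Gamma_s\,(\sigma^2/\nu)^{2s/(2s+1)} .$$

The right side is the asymptotic minimax risk of ordinary regression with $\nu$ observations and noise variance $\sigma^2$. The theorem includes the range $B\asymp k\log k$, in which boostIV operates and both parts of $\nu$ matter.

### 4.4 Descent on the 2SLS criterion

Theorem 2 favors taking as many moments as possible. A method that decreases the 2SLS criterion pays for them in bias.

**Assumption 3 (Endogeneity).** There are a function $\omega$ with $|\omega|\le1$ and a constant $c_0\in(0,1]$ such that $\mathbb E[\omega(x)\varepsilon\mid z]\ge c_0$. Moreover, $\mathbb E[\varepsilon^2\mid z]\le\kappa$, and $\mathbb E[(1+|\varepsilon|)|f(x)|\mid z]\le\kappa\|f\|$ for all $f\in L^2(x)$.

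Let $P$ be a projection of rank $k$ determined by $z_1,\dots,z_n$. Put $\hat Q(f)=|P(\mathbf y-\mathbf f)|^2$, where $\mathbf f=(f(x_i))_{i\le n}$. Let $\mathcal F$ be a nonrandom linear space, possibly depending on $n$, that contains $\omega$ and satisfies
$$\sup_x f(x)^2\le\kappa k\|f\|^2\qquad\text{for all }f\in\mathcal F. \tag{2}$$
For stumps on a grid, (2) says that every cell has probability at least $1/(\kappa k)$.

**Theorem 4.** (a) Let Assumptions 1–3 hold, and fix $A>0$. Suppose at most $n^A$ candidates $\hat g_m\in\mathcal F$ are computed from the $(x_i,z_i)$ and $P\mathbf y$, and that $\hat Q(\hat g_m)\le\hat Q(0)$ for all $m$. Let $\mathcal G=\mathcal G_s\cup\{t\omega:|t|\le1\}$. Then, for all large $n$ and all $k\le n$,
$$\sup_{g\in\mathcal G}\mathbb P_g\Big(\min_m\|\hat g_m-g\|^2\ge c\min\{J_n^{-2s},\ n^{-2s/(3s+1)}\}\Big)\ge\frac12 .$$

(b) In Example 1 there are instruments and weak learners, with span satisfying (2), for which $n$ rounds of boosting on $\hat Q$ with exact line search give squared error $O_p(n^{-2s/(3s+1)})$. This is uniform in $g\in\mathcal G_s$ and $|\gamma|\le1$.

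Part (a) covers boosting from zero with any steps that do not increase the criterion. Example 1 with $\gamma=1$ satisfies Assumption 3 with $\omega=2^{-s}\psi_2\in\mathcal G_s$. In that design, if $J_n\le n^{1/(3s+1)}$, the best rate of these descent methods is therefore exactly $n^{-2s/(3s+1)}$. General moment procedures reach the faster rate $n^{-2s/(2s+1)}$, by Theorem 2.

## 5 The Monte Carlo design

The univariate design of BS is
$$x=z_1+z_2+e+e_1,\qquad y=g(x)+\tfrac12e+e_2 .$$
The instruments are uniform on $[-3,3]$, $e$ is standard normal, and $e_1,e_2$ are centered normal. All five variables are independent. Let $\mathcal V$ be the class of functions whose supremum norm and total variation are at most a sufficiently large constant. This is the natural parameter space for boosted stumps.

**Corollary 2.** In this design, with the supremum taken over $\mathcal V$, the following bounds hold for large $n$.

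(a) The algorithms of Corollary 1 satisfy its conclusion with the bound $cM^{-2/3}$.

(b) The descent methods of Theorem 4(a), with $\omega=\mathbf 1\{x>0\}$, satisfy its conclusion with the bound $cn^{-1/2}$.

## 6 Conclusion

We have bounded the accuracy of IV procedures in terms of the moments they use and the information their instruments absorb from the estimation sample. Under our assumptions, a round of boostIV with a bounded number of instruments and logarithmic feedback adds at most a bounded number of effective observations.

The matching upper bounds are proved only in the circular design, and the procedures that attain Theorems 2 and 3 are not boostIV. The bounds in terms of rounds do not cover post-boostIV, whose least squares step uses functions of the regressors as instruments and can have unlimited leakage.

## Appendix A. Auxiliary Lemmas

Let $P=\sum_\ell P_\ell$. For a given $N$, let $\Psi$ be the $n\times N$ matrix $(\psi_j(x_i))$, and let $\bar\Psi=(T\psi_j(z_i))$. Priors on $g$ are independent of all other randomness.

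**Lemma A1.** Let Assumption 1 hold, and let $g=\sum_{j\le N}\theta_j\psi_j$ with $\theta\sim\mathcal N(0,\Lambda)$ and $\Lambda\succ0$. Given the seed, all $(x_i,z_i,u_i)$ and all the moments, $\theta$ is Gaussian with precision matrix
$$F=\Lambda^{-1}+\sigma^{-2}\Psi'P\Psi .$$

*Proof.* Condition on the seed and the $(x_i,z_i,u_i)$. Apply Gram–Schmidt to the $h_t$, dropping dependent vectors, to obtain orthonormal $q_t$. Observing the moments is equivalent to observing $o_t=q_t'(\mathbf y-\mathbf u)$, and each $q_t$ is a function of the earlier $o$'s. Given $\theta$ and the past, $o_t\sim\mathcal N(q_t'\Psi\theta,\sigma^2)$. The likelihood is therefore proportional to $\exp\{-\sum_t(o_t-q_t'\Psi\theta)^2/2\sigma^2\}$. Finally, $\sum_tq_tq_t'=P$. ∎

**Lemma A2.** Let $U$ have rows $\Phi(x_i)-\mathbb E[\Phi(x_i)\mid z_i]$, of norm at most $R$ and with conditional covariance at most $\kappa\,\mathrm{Id}$. If $\kappa/R^2\le p_0(\alpha)$, then under any prior a procedure with budget $(k,B)$ satisfies
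$$\mathbb E\|PU\|_F^2\le R^2\min\Big\{n,\ (1+\alpha)\Big(k+\frac{B}{\log(R^2/\kappa)}\Big)\Big\}.$$

*Proof.* The first bound is immediate. Let $X_\ell$ be the regressors of fold $\ell$, and let $S_\ell$ be the conditioning variables in (1). Since $g$ is independent of $(X_\ell,S_\ell)$,
$$\mathrm I(P_\ell;X_\ell\mid S_\ell)\le\mathrm I(P_\ell,g;X_\ell\mid S_\ell)=\mathrm I(P_\ell;X_\ell\mid S_\ell,g).$$
So (1) also holds under the prior. Given $S_\ell$, the rows in fold $\ell$ are independent and centered. Apply Lemma 1 to these rows of $U/R$, take expectations, and sum over the folds. ∎

**Lemma A3.** If $N>J_n$, there is a nonrandom $N\times(N-J_n)$ matrix $W$ with orthonormal columns such that $\mathbb E\|\bar\Psi W\|_F^2\le N(J_n+1)^{2s+1}$.

*Proof.* Restrict $T$ to the span of $\psi_1,\dots,\psi_N$, and take all but its first $J_n$ right singular vectors. By the min-max principle, their singular values are at most $\tau_{J_n+1}$. By the definition of $J_n$, we have $n\tau_{J_n+1}^2<(J_n+1)^{2s+1}$. ∎

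For the next lemma, split $[0,1)$ into $D\ge3$ equal cells, and let $\Pi$ average a function over each cell. Discrete Fourier orthogonality shows that the $\Pi\psi_j$, $j<D$, are orthogonal. Their squared norms are
$$a_j=\operatorname{sinc}^2(\pi\lfloor j/2\rfloor/D)\ge4/\pi^2,\qquad\text{where }\operatorname{sinc}t=\sin t/t .$$

**Lemma A4.** In Example 1, suppose a procedure knows $\sum_{i\le n}\psi_2(z_i)y_i$ and, for a fixed set of $m$ observations, the sum of the outcomes in each cell. Suppose it also has an estimate $\hat\gamma\in[-1,1]$ that is independent of these $m$ observations. Let $w_j\in[0,1]$ vanish for $j\ge D$. Then it can compute $\hat g$ such that, for all $g\in\mathcal G_s$,
$$\big(\mathbb E\|\hat g-g\|^2\big)^{1/2}\le\Big(\sum_j(1-w_j)^2\theta_j^2+\frac{\bar\sigma^2}{m}\Big(1+\frac{3D}m\Big)\sum_{j<D}\frac{w_j^2}{a_j}+\frac Cn\Big)^{1/2}+C\big(D^{-s}+e^{-m/(2D)}\big),$$
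where $\bar\sigma^2=\sigma^2+C/D+C\,\mathbb E(\hat\gamma-\gamma)^2$.

*Proof.* Let $\hat f$ equal the mean of $y_i-\hat\gamma v_i$ on each nonempty cell, and zero elsewhere. Put
$$\tilde\theta_j=\langle\hat f,\psi_j\rangle/a_j\quad(j\ne2),\qquad\tilde\theta_2=\frac1{n\tau_2}\sum_{i\le n}\psi_2(z_i)y_i,\qquad\hat g=\sum_{j<D}w_j\tilde\theta_j\psi_j .$$
Since $s\ge1$, we have $\int g'^2\le\pi^2$. So $g$ is uniformly bounded, and its squared oscillation on a cell is at most $C/D$. In particular, $\tilde\theta_2$ is unbiased with variance at most $C/n$.

Condition on $\hat\gamma$ and the cell counts $n_b$. The means of the nonempty cells are independent. Their expectations are the values of $\Pi g_1$, where $g_1=g+(\gamma-\hat\gamma)(1-\tau_2^2)\psi_2$. Their variances are at most $\{\sigma^2+C/D+C(\hat\gamma-\gamma)^2\}/n_b$.

For $j\neq2$, the conditional bias of $\tilde\theta_j$ is
$$a_j^{-1}\Big\langle\sum_{i\ge D}\theta_i\psi_i-\mathbf 1_{\text{empty cells}}\,\Pi g_1,\ \Pi\psi_j\Big\rangle .$$
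By Bessel's inequality, the expected sum of the squared biases is at most $C(D^{-2s}+e^{-m/D})$.

For $t\ge1$ we have $1/t\le1/(t+1)+3/\{(t+1)(t+2)\}$. Hence $\mathbb E[\mathbf 1\{n_b>0\}/n_b]\le(D/m)(1+3D/m)$. The squared integrals of $\psi_j$ over the cells sum to $a_j/D$. So the centered part of $\tilde\theta_j$ has variance at most $\bar\sigma^2(1+3D/m)/(ma_j)$. Minkowski's inequality completes the proof. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Write $\mathrm I=\mathrm I(P;U)$, which we may assume finite, and $\lambda=\log(1/p)$. Fix $\delta\in(0,1/4)$. Below, $o(1)$ refers to $p\to0$ with $\delta$ fixed, uniformly in everything else, and $C$ is absolute.

*Step 1: few rows are strongly affected by $P$.* Let $\mathcal H_i=\sigma(P,\xi_1,\dots,\xi_i)$, and let $\mu_i$ be the law of $\xi_i$. Let $r_i$ be the density of the law of $\xi_i$ given $\mathcal H_{i-1}$ with respect to $\mu_i$. Put $\phi(r)=r\log r-r+1\ge0$. Independence and the chain rule give
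$$\mathrm I=\sum_i\mathbb E d_i,\qquad d_i=\int\phi(r_i)\,d\mu_i .$$
Let $\rho=p^{\delta-1}$ and $\mathcal A=\{i:r_i(\xi_i)>\rho\}$. For small $p$ we have $\rho>e$. Since $\phi(r)\ge r(\log\rho-1)$ for $r>\rho$,
$$\mathbb E|\mathcal A|\le\frac{\mathrm I}{(1-\delta)\lambda-1}. \tag{3}$$

*Step 2: the other rows have small drift.* Let $\tilde\xi_i=\xi_i\mathbf 1\{i\notin\mathcal A\}$. Since $\mu_i$ is centered,
$$m_i:=\mathbb E[\tilde\xi_i\mid\mathcal H_{i-1}]=\int\xi\,\big(r_i\mathbf 1\{r_i\le\rho\}-1\big)\,d\mu_i .$$
We have $(r\mathbf 1\{r\le\rho\}-1)^2\le2\rho\,\phi(r)$, because $\phi''\ge1/\rho$ on $(0,\rho]$ and $\phi\ge1$ on $(\rho,\infty)$. Cauchy–Schwarz in the direction of $m_i$ gives the first of the bounds
$$|m_i|^2\le2p^\delta d_i,\qquad\mathbb E[\tilde\xi_i\tilde\xi_i'\mid\mathcal H_{i-1}]\preceq p^\delta\,\mathrm{Id}. \tag{4}$$
The second follows from $r_i\mathbf 1\{r_i\le\rho\}\le\rho$.

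*Step 3: reveal the affected rows of high leverage.* Call $i$ heavy if $P_{ii}>\delta^5$, and light otherwise. There are at most $k/\delta^5$ heavy rows. Let $\mathcal A_1$ be the set of heavy rows in $\mathcal A$. Put
$$\bar{\mathcal H}_i=\mathcal H_i\vee\sigma(\mathcal A_1),\qquad\bar m_i=\mathbb E[\tilde\xi_i\mid\bar{\mathcal H}_{i-1}].$$

For a unit vector $a$, the variable $X=\langle a,\tilde\xi_i-m_i\rangle$ is centered given $\mathcal H_{i-1}$. It is bounded by $2$ and has conditional variance at most $p^\delta$. Let $t_0=\delta\lambda/4$. Its conditional log moment generating function is at most $p^\delta e^{2t_0}t^2/2$ for $|t|\le t_0$, and at most $2|t|\le2t^2/t_0$ otherwise. Thus
$$\log\mathbb E[e^{tX}\mid\mathcal H_{i-1}]\le\beta t^2/2,\qquad\beta=\max\{p^{\delta/2},\,16/(\delta\lambda)\}=o(1).$$
This is a bound of the type given by Kearns and Saul (1998).

Let $\bar d_i$ be the Kullback–Leibler divergence of the law of $\xi_i$ given $\bar{\mathcal H}_{i-1}$ from its law given $\mathcal H_{i-1}$. The Donsker–Varadhan inequality gives $t\langle a,\bar m_i-m_i\rangle\le\bar d_i+\beta t^2/2$ for all $t$ and all unit $a$. Hence $|\bar m_i-m_i|^2\le2\beta\bar d_i$.

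Given $P$, the set $\mathcal A_1$ takes at most $2^{k/\delta^5}$ values. So $\sum_i\mathbb E\bar d_i=\mathrm I(\mathcal A_1;U\mid P)\le k/\delta^5$. By (4), the matrix $\bar M$ with rows $\bar m_i$ satisfies
$$\mathbb E\|\bar M\|_F^2\le4p^\delta\,\mathrm I+4\beta k/\delta^5=o(1)\,(k+\mathrm I/\lambda). \tag{5}$$

Write $U=\bar M+\Delta+V$, where $\Delta$ has rows $\Delta_i=\tilde\xi_i-\bar m_i$ and $V$ has rows $\xi_i\mathbf 1\{i\in\mathcal A\}$. The $\Delta_i$ are martingale differences for $(\bar{\mathcal H}_i)$. They satisfy $|\Delta_i|\le2$ and $\mathbb E[|\Delta_i|^2\mid\bar{\mathcal H}_{i-1}]\le1$, and they vanish for $i\in\mathcal A_1$.

*Step 4: each affected row contributes about one.* Write $P=HH'$, where $H$ has orthonormal columns. Let $H_1$ keep the rows of $H$ in $\mathcal A_1$ and be zero elsewhere, and put $H_0=H-H_1$. Split $b\in\mathbb R^n$ as $b_0+b_1$ in the same way. Then
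$$|Pb|^2=\max_a\{2\langle H_0a,b_0\rangle+2\langle H_1a,b_1\rangle-|a|^2\}\le(1+\delta)|b_1|^2+b_0'Kb_0,$$
where
$$K=H_0G^{-1}H_0',\qquad G=\mathrm{Id}-\frac{H_1'H_1}{1+\delta}.$$
Here we used $2\langle H_1a,b_1\rangle\le|H_1a|^2/(1+\delta)+(1+\delta)|b_1|^2$. Since $G\succeq H_0'H_0$ and $G\succeq(\delta/2)\mathrm{Id}$,
$$0\preceq K\preceq\mathrm{Id},\qquad\operatorname{tr}K\le k,\qquad K_{ii}\le2\delta^4\ \text{ for light }i .$$
Applying the inequality to each column of $\Delta+V$ gives
$$\|P(\Delta+V)\|_F^2\le(1+\delta)|\mathcal A_1|+|\mathcal A\setminus\mathcal A_1|+\operatorname{tr}(\Delta'K\Delta)+2\sum_{i\in\mathcal A\setminus\mathcal A_1}|(K\Delta)_i| .$$
Since $2t\le\delta+16t^4/\delta^3$ for $t\ge0$, the right side is at most
$$(1+\delta)|\mathcal A|+\operatorname{tr}(\Delta'K\Delta)+\frac{16}{\delta^3}\sum_{i\text{ light}}|(K\Delta)_i|^4 .$$

The matrix $K$ is $\bar{\mathcal H}_0$-measurable. Orthogonality of martingale differences therefore gives $\mathbb E\operatorname{tr}(\Delta'K\Delta)\le k$.

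The $L^4$ norm of a Hilbert-space martingale is at most three times that of its square function (Burkholder, 1988). Apply this to $(K\Delta)_i=\sum_lK_{il}\Delta_l$ to get
$$\mathbb E\big[|(K\Delta)_i|^4\mid\bar{\mathcal H}_0\big]\le C\Big(\sum_lK_{il}^2\Big)^2\le CK_{ii}^2 .$$
The sum of $K_{ii}^2$ over the light rows is at most $2\delta^4k$. Hence
$$\mathbb E\|P(\Delta+V)\|_F^2\le(1+\delta)\,\mathbb E|\mathcal A|+(1+C\delta)k .$$
Together with (3), (5) and Minkowski's inequality, this yields
$$\mathbb E\|PU\|_F^2\le(1+C\delta+o(1))(k+\mathrm I/\lambda).$$
Choose $\delta$ small, and then $p_0$ small. ∎

### B.2 Proof of Theorem 1

We first note that, when $\nu<n$,
$$\frac{k+B}{1+\log(1+k+B)}\le\nu\le C(k+B). \tag{6}$$
Let $N$ be the least multiple of four with $N\ge4N_*$ and $1/(4N)\le p_0(1)$. Then $N\le CN_*$. Use the prior $\theta\sim\mathcal N(0,\tfrac18N^{-2s-1}\mathrm{Id}_N)$. By Markov's inequality, $g\in\mathcal G_s$ with probability at least $7/8$.

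We claim that, with probability at least $7/8$, the matrix $\Psi'P\Psi$ has at least $N/2$ eigenvalues no larger than $CN^{2s+1}$. If $N_*=k$, this holds because its rank is at most $N/4$.

Otherwise, $N\ge4J_n$ and $N^{2s+1}\ge\nu$. Apply Lemma A2 to $U=\Psi-\bar\Psi$, with $R^2=4\kappa N$ and $\alpha=1$. If $\nu<n$, then (6) gives $\log(1+k+B)\le C\log(4N)$. If $\nu=n$, use the first bound of the lemma. In both cases $\mathbb E\|PU\|_F^2\le CN\nu$. With $W$ from Lemma A3, we obtain
$$\mathbb E\|P\Psi W\|_F^2\le C_1N^{2s+2}.$$
So, with probability at least $7/8$, at most $N/4$ eigenvalues of $W'\Psi'P\Psi W$ exceed $32C_1N^{2s+1}$. Since $N-J_n-N/4\ge N/2$, the min-max principle proves the claim.

On this event, Lemma A1 gives a subspace of dimension $N/2$ on which the posterior covariance is at least $w\,\mathrm{Id}$, where $w=c_1N^{-2s-1}$. A Gaussian vector in $\mathbb R^d$ with covariance at least $w\,\mathrm{Id}$ falls in a given ball of squared radius $twd$ with probability at most
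$$(2\pi w)^{-d/2}\,\frac{(\pi twd)^{d/2}}{\Gamma(d/2+1)}\le(et)^{d/2}.$$
Take $d=N/2$ and $t=e^{-A-3}$. The candidates are fixed under the conditioning of Lemma A1. The posterior probability that one of them is within squared distance $twN/2$ of $g$ is therefore at most $e^{AN_*}e^{-(A+2)N/4}\le e^{-2}$.

Thus, with probability at least $1-\tfrac18-\tfrac18-e^{-2}>\tfrac12$, we have $g\in\mathcal G_s$ and every candidate has squared error at least $cN_*^{-2s}$. The supremum over $\mathcal G_s$ is at least this prior probability. ∎

### B.3 Proof of Theorem 2

The lower bound is Theorem 1 with any fixed $\gamma$.

For the upper bound, suppose first that $J_n\ge\nu^{1/(2s+1)}$, so that $N_*=\min\{k,J_n\}$. For $j\le N_*$, estimate $\theta_j$ by $(n\tau_j)^{-1}\sum_i\psi_j(z_i)y_i$, and set the other coefficients to zero. There is no leakage. The risk is at most
$$N_*^{-2s}+\frac{CN_*}{n\tau_{J_n}^2}\le CN_*^{-2s}.$$

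Otherwise, $N_*=\min\{k,\nu^{1/(2s+1)}\}$. If $N_*<12$, the zero estimator suffices. If not, use $D=\lfloor N_*/4\rfloor$ cells. An observation can be included in the cell sums in two ways.

- **By a moment.** A coordinate vector, used as an instrument, reveals one outcome without leakage.
- **By leakage.** The $D$ cell indicators, restricted to a fixed group of $b$ observations, reveal the cell sums of that group. They take at most $D^b$ values, so they leak at most $b\log D$.

Use up to $\lfloor k/2\rfloor$ observations of the first kind and $\lfloor B/\log D\rfloor$ of the second. Including $\psi_2(z)$, there are at most $\lfloor k/2\rfloor+D+1\le k$ moments. Since $D\le k$, the number of observations is
$$m=\min\{n,\ \lfloor k/2\rfloor+\lfloor B/\log D\rfloor\}\ge c\nu\ge cD^{2s+1}.$$
Lemma A4, with $\hat\gamma=0$ and $w_j=\mathbf 1\{j<D\}$, bounds the risk by $CD^{-2s}\le CN_*^{-2s}$. ∎

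### B.4 Proof of Corollary 1

The budgets of Section 3 have $M\le k\le CM$ and $B\le CM\log(2n)$. Since $M\ge n^a$, this gives $M\le\nu\le CM$. Hence
$$M^{1/(2s+1)}\le N_*\le C\max\{J_n,M^{1/(2s+1)}\}.$$
In particular $M+1\le e^{CN_*}$, and Theorem 1 applies. ∎

### B.5 Proof of Theorem 3

Let $d=\sigma^2/\nu$. Let the real number $N$ solve $d\sum_jj^s(N^s-j^s)_+=1$, and put $w_j=(1-(j/N)^s)_+$. Riemann sums give
$$N^{2s+1}\sim\frac{(s+1)(2s+1)}{sd},\qquad\sum_jw_j^2\asymp N .$$
The equation for $N$ says that $d\sum_jw_j(1-w_j)=N^{-2s}$. Therefore
$$N^{-2s}+d\sum_jw_j^2=d\sum_jw_j\sim\Gamma_s\,d^{2s/(2s+1)} . \tag{7}$$

*Part (a).* All matrices below use the indices $j<N$. Fix $\delta\in(0,1/2)$. Give the $\theta_j$ independent centered Gaussian priors with variances $\Lambda_{jj}=(1-\delta)dw_j/(1-w_j)$.

The numbers $j^{2s}\Lambda_{jj}$ sum to $1-\delta$, and each is at most $C/N$. Bernstein's inequality for weighted chi-squared sums gives $\mathbb P(g\notin\mathcal G_s)\le e^{-cN}$. Also $\mathbb E\|g\|^4\le3$, and projecting an estimator on $\mathcal G_s$ does not increase its risk there. By Lemma A1 and Cauchy–Schwarz, the maximal risk is at least
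$$\mathbb E\operatorname{tr}F^{-1}-Ce^{-cN/2}.$$

We next remove the directions in which the population first stage is strong. Let $U=\Psi-\bar\Psi$ and $\Psi_0=U+\bar\Psi WW'$, with $W$ from Lemma A3. Define $F_0$ as $F$, with $\Psi_0$ in place of $\Psi$. Then $F-F_0$ has rank at most $2J_n$.

For $b\ge0$, let $\chi(b)=\max_{0\le t\le d}(2t-t^2b)$. This function is convex and decreasing, takes values in $[0,2d]$, and satisfies $\chi(b)\le1/b$. Eigenvalue interlacing, convexity and the choices $t=dw_j$ give
$$\begin{aligned}\operatorname{tr}F^{-1}&\ge\operatorname{tr}\chi(F_0)-4dJ_n\ \ge\ \sum_j\chi\big((F_0)_{jj}\big)-4dJ_n\\&\ge2d\sum_jw_j-\frac{N^{-2s}}{1-\delta}-\frac{d^2}{\sigma^2}\|P\Psi_0\operatorname{diag}(w)\|_F^2-4dJ_n .\end{aligned}\tag{8}$$

Pairing sines with cosines and using the monotonicity of $w_j$, we get $\sum_jw_j^2\psi_j(x)^2\le\sum_jw_j^2+1$. By Assumption 2, the rows of $\bar\Psi$ have norm at most $\sqrt\kappa$. So Lemma A2 applies to $U\operatorname{diag}(w)$ with $R^2=(1+o(1))\sum_jw_j^2$.

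If $\nu<n$, then (6) gives
$$\log(R^2/\kappa)\sim\log N\sim\frac{\log(1+k+B)}{2s+1}.$$
Whether or not $\nu<n$, it follows that
$$\mathbb E\|PU\operatorname{diag}(w)\|_F^2\le(1+o(1))\,\nu\sum_jw_j^2 .$$
Since $J_n=o(N)$, Lemma A3 gives $\mathbb E\|\bar\Psi W\|_F^2=o(N\nu)$. So the same bound holds with $\Psi_0$ in place of $U$.

Substitute this into (8) and use (7). We obtain
$$\mathbb E\operatorname{tr}F^{-1}\ge\Big(1-\frac{\delta}{1-\delta}-o(1)\Big)\,d\sum_jw_j .$$
Letting $\delta\to0$ proves (a).

*Part (b).* Choose $D$ with $D/N\to\infty$, $D=o(k)$ and $D\le N\log N$. Reveal $D$ outcomes separately, and estimate $\gamma$ from them through the identity
$$\mathbb E\big[\{\psi_2(x)-\psi_2(z)/\tau_2\}\,y\big]=\gamma(1-\tau_2^2).$$
After truncation to $[-1,1]$, the estimate has mean squared error at most $C/D$.

Spend one moment on $\psi_2(z)$ and $D$ moments on cell indicators. Spend the remaining moments and all the leakage as in B.3, on other observations. This yields the cell sums of
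$$m=\min\{n-D,\ k-2D-1+\lfloor B/\log D\rfloor\}$$
observations. Since $\log D\le(1+o(1))\log(1+k+B)/(2s+1)$, we have $m\ge(1-o(1))\nu$.

In Lemma A4 we now have $\bar\sigma^2\to\sigma^2$ and $D/m\to0$. Also $a_j\to1$ uniformly for $j<N$, and the remainder is $o(N^{-s})$. The risk is therefore at most $(1+o(1))(N^{-2s}+d\sum_jw_j^2)$. Equation (7) and part (a) complete the proof. ∎

### B.6 Proof of Theorem 4

Let $k_0=\lceil n^{(2s+1)/(3s+1)}\rceil$.

*Part (a).* If $k\le k_0$, the procedure has budget $(k_0,0)$. For this budget,
$$n^{1/(3s+1)}\le N_*\le\max\{J_n,2n^{1/(3s+1)}\},$$
and Theorem 1 gives the result. Assume now that $k>k_0$, so that $k^2/n\to\infty$.

Let $\Phi$ be a vector of functions with $|\Phi|\le R$ and $|T\Phi|\le\kappa$. Put $\xi_i=\Phi(x_i)-T\Phi(z_i)$. Then
$$\sum_{i,l}P_{il}\Phi(x_i)\varepsilon_l=\sum_{i,l}P_{il}T\Phi(z_i)\varepsilon_l+\sum_iP_{ii}\xi_i\varepsilon_i+\sum_{i<l}P_{il}(\xi_i\varepsilon_l+\xi_l\varepsilon_i).$$
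Condition on the $z_i$. The first sum is centered, with second moment at most $Cn$. The second has mean $\sum_iP_{ii}\mathbb E[\Phi\varepsilon\mid z_i]$ and variance at most $CkR^2$. The terms of the third are centered and uncorrelated, and $\sum_{i,l}P_{il}^2=k$. Therefore
$$\mathbb E\Big|\sum_{i,l}P_{il}\Phi(x_i)\varepsilon_l-\sum_iP_{ii}\mathbb E[\Phi\varepsilon\mid z_i]\Big|^2\le C(n+kR^2). \tag{9}$$

Apply (9) first to $\Phi=\omega$, with $R=1$. Apply it next to an orthonormal basis of $\mathcal F$. For this basis, (2) gives $R^2=\kappa k$, and Assumption 3 gives $|T\Phi|\le\kappa$ and $|\mathbb E[\Phi\varepsilon\mid z]|\le\kappa$. By Chebyshev's inequality, for large $n$ the following hold together with probability at least $1/2$:
$$\boldsymbol\omega'P\boldsymbol\varepsilon\ge c_0k/2,\qquad|\mathbf f'P\boldsymbol\varepsilon|\le C_1k\|f\|\quad\text{for all }f\in\mathcal F .$$

Take $g=-t\omega$ with $t=c_0k/(4n)$. On this event, every $f\in\mathcal F$ with $\|f-g\|\le c_0t/(4C_1)$ satisfies $\mathbf f'P\boldsymbol\varepsilon\le-c_0kt/4$. Hence
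$$\hat Q(f)-\hat Q(0)=|P(\mathbf f-\mathbf g)|^2-|P\mathbf g|^2-2\mathbf f'P\boldsymbol\varepsilon\ge-nt^2+c_0kt/2>0 .$$
No candidate can be such an $f$. So all candidates have squared error at least $c(k/n)^2\ge cn^{-2s/(3s+1)}$.

*Part (b).* Let $m=k_0$, $n'=n-m$ and $N=\lceil n^{1/(3s+1)}\rceil$. The weak learners are $\psi_1,\dots,\psi_N$, with span $\mathcal F$. The instruments are the first $m$ coordinate vectors and $h=\psi_2(z)$. Writing $\hat{\mathbb E}$ for the average over $i>m$,
$$\hat Q(f)=\sum_{i\le m}(y_i-f(x_i))^2+n'\,\frac{(\hat{\mathbb E}[h(y-f)])^2}{\hat{\mathbb E}h^2}.$$
Since $N^2/m\to0$, a second-moment bound on the Gram matrix shows that $\sum_{i\le m}f(x_i)^2\ge m\|f\|^2/2$ on $\mathcal F$, with probability tending to one. We work on this event.

Put
$$b=\gamma(1-\tau_2^2),\qquad\beta=\frac{mb}{n'\tau_2^2},\qquad f_0=\sum_{j\le N}\theta_j\psi_j+\beta\psi_2,\qquad r=y-f_0(x).$$
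Let $\hat f$ minimize $\hat Q$ on $\mathcal F$. Write $e=\hat f-f_0$ and $e_2=\langle e,\psi_2\rangle$. The first-order condition in the direction $e$ is
$$\sum_{i\le m}e(x_i)^2+n'\frac{(\hat{\mathbb E}[he])^2}{\hat{\mathbb E}h^2}=\sum_{i\le m}e(x_i)r_i+n'\,\hat{\mathbb E}[he]\,\frac{\hat{\mathbb E}[hr]}{\hat{\mathbb E}h^2}. \tag{10}$$
Chebyshev's inequality, applied to the coefficient vectors, gives uniformly over $e\in\mathcal F$
$$\begin{aligned}\sum_{i\le m}e(x_i)r_i&=m(b-\beta)e_2+O_p(\sqrt{mN})\|e\|,\\\hat{\mathbb E}[he]&=\tau_2e_2+O_p(\sqrt{N/n})\|e\|,\\\hat{\mathbb E}[hr]/\hat{\mathbb E}h^2&=-\tau_2\beta+O_p(n^{-1/2}).\end{aligned}$$
The terms $mbe_2$ and $-n'\tau_2^2\beta e_2$ cancel. So the right side of (10) is at most
$$O_p(m^2/n+\sqrt{mN})\,\|e\|+O_p(\sqrt n)\,|\hat{\mathbb E}[he]| .$$
The second term on the left of (10) absorbs the last term, at a cost of $O_p(1)$. It follows that $\|e\|^2=O_p(m^2/n^2+N/m)$. Since $\|f_0-g\|^2\le N^{-2s}+\beta^2$, we get $\|\hat f-g\|^2=O_p(n^{-2s/(3s+1)})$.

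Finally, in the basis $(\psi_j)$ the quadratic form $\hat Q-\hat Q(\hat f)$ has eigenvalues at least $m/2$ and diagonal entries at most $2n$. Each greedy round with exact line search therefore multiplies the excess criterion by at most
$$1-\frac{m}{4nN}\le1-cn^{-1/2}.$$
Starting from zero, the initial excess is $O_p(n)$. After $n$ rounds the distance to $\hat f$ is negligible. ∎

### B.7 Proof of Corollary 2

Assumption 1 holds with $u=e/2$ and $\sigma\eta=e_2$. The density $p$ of $x$ is smooth and positive. The conditional density $p(\cdot\mid z)$ is normal, with fixed variance and mean in $[-6,6]$. Take
$$\psi_j(x)=\sqrt2\sin(\pi jx)\,p(x)^{-1/2}\,\mathbf 1\{0\le x\le1\}.$$
These functions satisfy Assumption 2. If $g\in\mathcal G_1$, then $g\sqrt p$ vanishes at $0$ and $1$, and its derivative has norm at most $\pi$ in $L^2[0,1]$. Hence $\mathcal G_1\subset\mathcal V$.

The $j$th derivative of $p(\cdot\mid z)$ is bounded by $C^{j+1}\sqrt{j!}$, uniformly in $z$. Suppose $f$ is supported on $[0,1]$ and is Lebesgue-orthogonal to all polynomials of degree less than $j$. Taylor's theorem then gives $|Tf|\le C^{j+1}\|f\|/\sqrt{j!}$. So $\tau_{j+1}\le C^{j+1}/\sqrt{j!}$ and $J_n=O(\log n)$. Corollary 1 with $s=1$ gives (a).

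For $\omega=\mathbf 1\{x>0\}$, Gaussian integration by parts gives $\mathbb E[\omega\varepsilon\mid z]=p(0\mid z)/2$, which is bounded away from zero. The variance $\mathbb E[\varepsilon^2\mid z]$ is constant. Moreover,
$$\mathbb E[|\varepsilon|\mid x,z]\le C(1+|x|),\qquad p(x\mid z)/p(x)\le Ce^{C|x|}.$$
Cauchy–Schwarz now gives the last condition of Assumption 3. Theorem 4(a) with $s=1$ gives (b). ∎
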